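\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{thm}{section}\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Per}{Per}
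\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[$L^1$ Curvature and Concentration of HMC]{$L^1$ Curvature, Decomposition, and Concentration of Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the Ricci curvature of a target distribution, which in Euclidean space is the Hessian of its potential, is at least $1$ up to an error $\eps$ in $L^1$. We prove that the space can be cut, at a cost $O(\eps)$ in mass and perimeter, into pieces whose Cheeger constants are bounded below by a universal constant. The sharp Bakry--\'Emery Poincar\'e inequality holds for the variance within the pieces, up to an error that vanishes with $\eps$. From a warm start, Hamiltonian Monte Carlo with exact flow and random integration times equilibrates in its piece in $O(1)$ steps, and its averages concentrate for runs of up to about $1/\eps$ steps. No constant depends on the dimension, and no pointwise curvature bound is assumed. The order $\eps$ is optimal. The theorem becomes false if one only assumes that the chain is unlikely to meet low curvature.
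\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo computation reports the average
\[
\widehat I=\frac1T\sum_{j=1}^T f(q_j)\qquad\text{in place of}\qquad I=\int_\X f\,d\pi .
\]
If the chain has positive curvature everywhere, the inequalities of Joulin and Ollivier \cite{JO10} control the error. Holmes, Rubinstein-Salzedo and Seiler \cite{HRS14} brought this point of view to Hamiltonian Monte Carlo (HMC). They observed that curvature is often positive at the points one samples, even when it is not positive everywhere. They proposed to disregard the exceptional set and to use sampled curvatures as a convergence diagnostic. They also asked whether error bounds survive when a small but important region is negatively curved.

What does curvature that is positive nearly everywhere say about a distribution? In what sense must the exceptions be small? And what does $\widehat I$ estimate in that case? This article answers these three questions.

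\subsection{Main Contribution}
Write $\pi=e^{-V}d\mathrm{vol}$, and let $\lambda(q)$ be the smallest eigenvalue of $\Ric+\Hess V$ at $q$. On $\RR^d$ this is the smallest eigenvalue of $\Hess V$. Our only quantitative hypothesis is that, for some $\kappa>0$,
\begin{equation}\label{hyp}
\int_\X\Big(1-\frac{\lambda}{\kappa}\Big)_+\,d\pi\le\eps .
\end{equation}
The curvature may be unbounded above and below, and the set where $\lambda\ge\kappa$ may have any shape.

The first result, Theorem~\ref{thm:decomp}, is geometric. Outside a set of mass $C\eps$, the space splits into pieces $\Omega_i$ of total perimeter at most $C\eps\sqrt\kappa$, and each piece has Cheeger constant at least $c\sqrt\kappa$. Here and throughout, $C$ and $c$ are positive universal constants, whose values may change from line to line. So a small amount of negative curvature can create bottlenecks, but it can only create extremely narrow ones, and between them the space is well connected.

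The second result, Theorem~\ref{thm:conc}, is the error bound. Let $I(q_0)$ be the mean of $f$ over the piece containing the starting point. For $|f|\le1$ and $q_0\sim\pi$, we prove that
\[
\PP\big(|\widehat I-I(q_0)|\ge r\big)\le Ce^{-cTr^2}+CT\eps ,
\]
with versions for Lipschitz functions, warm starts and total variation. Neither the dimension nor a condition number appears. If $\pi$ is known to have Cheeger constant much larger than $\eps\sqrt\kappa$, then one piece carries nearly all the mass, and $I(q_0)$ may be replaced by $I$ (Corollary~\ref{cor:one}). Since $\eps$ can be exponentially small in $d$, a very poor isoperimetric bound can be enough for mixing in $O(1)$ steps.

Condition (\ref{hyp}) is a corrected form of the diagnostic of \cite{HRS14}. One has to minimize over directions, and to weight each exception by its size; \S\ref{sec:sharp} shows why. In a well-specified Bayesian model, the expectation of the left side of (\ref{hyp}) can be evaluated without running a Markov chain (\S\ref{sec:bayes}).

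\subsection{Background}
When $\lambda\ge\kappa$ everywhere, the spectral gap estimate is due to Lichnerowicz and to Bakry and \'Emery \cite{BE85}. Integral curvature bounds have been studied since Gallot \cite{Gal88} and Petersen and Wei \cite{PW97}. Aubry \cite{Aub07} proved the Lichnerowicz estimate when $(\kappa-\lambda)_+$ is small in $L^p$ for some $p>d/2$, and \cite{RST25} gives the sharp comparison involving the diameter under the same kind of hypothesis. The required smallness depends on $d$. Other results use Kato or spectral conditions \cite{CR18}, or the behavior of the curvature along diffusion paths \cite{CFG22,SW26}. These results bound the spectral gap or the isoperimetry of the whole space. Under (\ref{hyp}) no such bound is possible, and we know of no earlier description of the space in this regime.

For HMC, dimension-free rates under strong convexity were proved in \cite{MS21,CV22}. Random integration times \cite{BS17} give faster rates, under a global functional inequality together with convexity or a global Hessian bound \cite{LW22,MSWW26}. The coupling of \cite{BEZ20} allows a nonconvex region, at a price exponential in its size. Oberd\"orster \cite{Obe26} localizes to a set of high probability, assuming contraction for all pairs of points in that set. Bohr and Nickl \cite{BN24} treat nonlinear inverse problems by approximating the posterior with a single log-concave measure.

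Our proof has two stages. The usual Bochner argument produces the error $\int(\kappa-\lambda)_+|\nabla u|^2d\pi$, which (\ref{hyp}) cannot control. We apply it instead to the bounded field $\nabla u/\sqrt{1+|\nabla u|^2}$. This shows that a function which HMC changes slowly is close to a function with almost no gradient. We then use this fact to sharpen arbitrarily many cuts at once, and assemble the pieces.

Several ingredients are borrowed. The sign of the second-order term in the nonlinear Bochner formula is familiar from quasilinear elliptic equations \cite{CM18}. The test function in Lemma~\ref{lem:dual} comes from hypocoercivity \cite{DMS15,LW22}, and bounding the flow of HMC by a perimeter is an idea of \cite{MPS18}. The removal of a maximal bad set, followed by the extraction of smallest sparse sets, is the scheme of Kun's expander decomposition for sofic approximations of property~(T) groups \cite{Kun16}. We add a minimization step to it, which makes the loss linear in $\eps$.

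We fix the geometric setting in \S\ref{sec:riemann} and describe the chain in \S\ref{sec:ham}. The decomposition is proved in \S\ref{sec:curv} and the error bounds in \S\ref{sec:conc}. Examples are in \S\ref{sec:ex}.

\section{Riemannian Manifolds}\label{sec:riemann}

Let $\X$ be a smooth $d$-dimensional Riemannian manifold without boundary, and let $\pi=e^{-V}d\mathrm{vol}$ be a probability measure with $V$ smooth. Unless otherwise indicated, integrals and the $L^2$ norm $\|\cdot\|$ refer to $\pi$. We write $|\cdot|$ for the pointwise norm of a vector or tensor. The Jacobi metrics of \cite{HRS14} are incomplete, so we use the following condition in place of completeness.

\begin{defn}
The pair $(\X,\pi)$ is \emph{tame} if there are smooth compactly supported functions $\zeta_n:\X\to[0,1]$, eventually equal to $1$ on each compact set, such that $\int(|\nabla\zeta_n|^2+|\Hess\zeta_n|)\to0$.
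\end{defn}

Every smooth $V$ on $\RR^d$ or on a closed manifold gives a tame pair. In \S\S\ref{sec:ham}--\ref{sec:conc} we assume that $(\X,\pi)$ is tame and that (\ref{hyp}) holds with $0<\eps\le1/2$. Multiplying the metric by $\kappa$ reduces everything to $\kappa=1$. \emph{The lemmas, propositions and proofs of those sections use this normalization.}

For a vector field $X$, put $\dv_\pi X=\dv X-\langle\nabla V,X\rangle$. With $\Ric_V=\Ric+\Hess V$, the Bochner formula for vector fields reads
\[
\dv_\pi(\nabla_XX)-\langle X,\nabla\dv_\pi X\rangle=\Tr\big((\nabla X)^2\big)+\Ric_V(X,X).
\]
If $X$ is smooth near the support of $\zeta\in C_c^\infty(\X)$, then integration by parts gives
\begin{multline}\label{bochner}
\int\zeta\Big[\Tr\big((\nabla X)^2\big)+\Ric_V(X,X)\Big]\\
=\int\Big[\zeta(\dv_\pi X)^2+2\langle\nabla\zeta,X\rangle\dv_\pi X+\Hess\zeta(X,X)\Big].
\end{multline}

\begin{defn}
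The \emph{perimeter} $\Per(S)$ of a measurable set is the infimum of $\liminf\int|\nabla u_n|$ over smooth $u_n\to1_S$ in $L^1(\pi)$. For disjoint sets $R,S$ of finite perimeter, their \emph{interface} is
\[
\Per(R,S)=\tfrac12\big(\Per(R)+\Per(S)-\Per(R\cup S)\big).
\]
\end{defn}

We use standard facts about these notions \cite[Chapters 3--4]{AFP00}. Perimeter is the $e^{-V}$-weighted area of the reduced boundary. It is lower semicontinuous in $L^1(\pi)$ and satisfies the coarea formula. The interface is the weighted area of the common reduced boundary, so it is nonnegative and additive in each argument. In particular, $\Per(R)\le\Per(R,W\setminus R)+\Per(W)$ for $R\subset W$.

\section{Hamiltonian Mechanics}\label{sec:ham}

Let $\mu$ be the law of $(q,p)$, where $q\sim\pi$ and $p$ is a standard Gaussian vector in $T_q\X$. The Hamilton equations
\[
\dot q=p,\qquad\nabla_{\dot q}\,p=-\nabla V(q)
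\]
preserve $\mu$ and the energy $V(q)+|p|^2/2$.

Almost every trajectory exists for all time. Indeed, a trajectory that ceases to exist before time $t$ leaves every compact subset of $\X$, by conservation of energy. The variation of $\zeta_n$ along it is therefore at least $\zeta_n(q(0))$, which tends to $1$. But the expected variation of $\zeta_n$ before time $t$ is at most $t\|\nabla\zeta_n\|$, which tends to $0$.

\begin{defn}
One step of \emph{HMC} from $q$ draws a standard Gaussian $p\in T_q\X$ and an independent exponential time $\theta$ of mean $\kappa^{-1/2}$, and moves to $q(\theta)$. We call this kernel $P$.
\end{defn}

\begin{rem}
Some randomness in $\theta$ is needed, since we assume no upper bound on the curvature. With a fixed time, a Gaussian coordinate whose period divides that time never moves.
\end{rem}

Reversing the momentum shows that $Q(R,S)=\int_RP(q,S)\,\pi(dq)$ is symmetric. Let $U_t$ be the unitary group on $L^2(\mu)$ given by composition with the flow. Then $\langle f,Pf\rangle=\int_0^\infty e^{-t}\langle f,U_tf\rangle\,dt\ge0$, by the spectral theorem and the inequality $\operatorname{Re}(1-i\omega)^{-1}>0$. Define
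\[
\cE(f)=\tfrac12\EE_\mu\big(f(q(\theta))-f(q(0))\big)^2,\qquad
\cD(u)=\int\min\big(|\nabla u|^2,|\nabla u|\big).
\]
The \emph{flow} out of a set $S$ is $\cE(S)=\cE(1_S)=Q(S,S^c)$. The next two lemmas bound $\cE$ from above and below.

\begin{lem}\label{lem:flux}
For every measurable set $S$, we have $\cE(S)\le\Per(S)$.
\end{lem}

\begin{proof}
For smooth $u$, invariance of $\mu$ and $\EE\theta=1$ give
\[
\EE_\mu|u(q(\theta))-u(q(0))|\le\EE_\mu|\langle\nabla u,p\rangle|\le\int|\nabla u| .
\]
Let $u\to1_S$ in $L^1(\pi)$.
\end{proof}

\begin{lem}\label{lem:dual}
If $f$ is bounded and $Y$ is a smooth compactly supported vector field, then
\[
\Big|\int f\dv_\pi Y\Big|\le2\sqrt{\cE(f)}\,\big(\|Y\|^2+\|\dv_\pi Y\|^2+\|\nabla Y\|^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\varphi(q,p)=\langle Y(q),p\rangle$. Its derivative along the flow is $\dot\varphi=\langle\nabla_pY,p\rangle-\langle Y,\nabla V\rangle$. Given $q$, this has mean $\dv_\pi Y$ and variance at most $2|\nabla Y|^2$. Since $\varphi$ is odd in $p$ and $\dot\varphi$ is even, $\psi=\varphi-\dot\varphi$ satisfies
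\[
\|\psi\|_{L^2(\mu)}^2\le\|Y\|^2+\|\dv_\pi Y\|^2+2\|\nabla Y\|^2 .
\]
Integration by parts in $t$ gives $\int_0^\infty e^{-t}U_t\psi\,dt=\varphi$. Hence
\[
\int f\dv_\pi Y=\langle f,\varphi-\psi\rangle_\mu=\int_0^\infty e^{-t}\langle U_{-t}f-f,\psi\rangle_\mu\,dt .
\]
By Cauchy--Schwarz, the last expression is at most $\sqrt{2\cE(f)}\,\|\psi\|_{L^2(\mu)}$ in absolute value.
\end{proof}

\section{Curvature}\label{sec:curv}

\subsection{A Poincar\'e Inequality with Bottlenecks}
A Poincar\'e inequality says that a function of small energy is close to a constant. In the presence of bottlenecks, we replace constants by functions for which $\cD$ is very small. For measurable $f$ with $|f|\le1$, set
\[
\cK_\tau(f)=\inf\big\{\|f-u\|^2+\tau\cD(u):\ u\in C_c^\infty(\X),\ |u|\le1\big\}.
\]
The following estimate is the only place where curvature is used. Its main terms do not grow with $\tau$.

\begin{prop}\label{prop:key}
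There is a universal $\tau_0\ge1$ such that, for all $\tau\ge\tau_0$ and all measurable $f$ with $|f|\le1$,
\begin{equation}\label{key1}
\cK_\tau(f)\le C\cE(f)+3\tau^2\eps .
\end{equation}
If $f$ is also locally Lipschitz, then
\begin{equation}\label{key2}
\cK_\tau(f)\le\|\nabla f\|^2+3\tau^2\eps .
\end{equation}
\end{prop}

\begin{proof}
Both $\cK_\tau$ and $\cE$ are continuous in $L^2(\pi)$. By tameness, a locally Lipschitz $f$ with $|f|\le1$ and $\|\nabla f\|<\infty$ is a limit in $H^1(\pi)$ of functions in $C_c^\infty$ bounded by $1$. So we may assume that $f\in C_c^\infty$. Choose a cutoff $\zeta=\zeta_n$, equal to $1$ near the support of $f$, with
\begin{equation}\label{cutoff}
\int\big(1-\zeta+4|\nabla\zeta|+|\nabla\zeta|^2+|\Hess\zeta|\big)\le\eps/2 .
\end{equation}
Let $D$ be a relatively compact open set containing the support of $\zeta$.

\emph{Step 1: a nonlinear smoothing of $f$.} For $0<\eta\le1$, let $F(\xi)=\sqrt{1+|\xi|^2}-1+\eta|\xi|^2/2$. Let $u$ minimize the strictly convex and coercive functional
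\[
\int_D\Big[F(\nabla u)+\frac{(u-f)^2}{2\tau}\Big]
\]
over $H^1(D)$. Truncation shows that $|u|\le1$. The eigenvalues of $F''$ lie in $[\eta,2]$, so $u$ is smooth in $D$ by interior regularity for uniformly elliptic variational problems \cite[Chapters 4--5]{LU68}. Put
\[
X=F'(\nabla u)=\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}+\eta\nabla u .
\]
Comparison with the zero function gives $\eta\int_D|\nabla u|^2\le1$. Thus $X$ is within $\sqrt\eta$, in $L^2(D)$, of a field of length at most $1$.

The Euler--Lagrange equation is $\tau\int_D\langle X,\nabla v\rangle=\int_D(f-u)v$ for all $v\in H^1(D)$. In particular, $\dv_\pi X=(u-f)/\tau$, which is bounded by $2$. Set
\[
M=\int_D\langle X,\nabla u\rangle,\qquad N=\int_D(\dv_\pi X)^2,\qquad W=N+2\eps .
\]
Taking $v=u-f$ gives
\begin{equation}\label{energy}
M+\tau N=\int\langle X,\nabla f\rangle=-\int f\dv_\pi X .
\end{equation}

\emph{Step 2: the Bochner formula.} We have $\nabla X=F''(\nabla u)\Hess u$. In an orthonormal frame diagonalizing $F''(\nabla u)$, with eigenvalues $a_k>0$,
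\[
\Theta:=\Tr\big((\nabla X)^2\big)=\sum_{k,l}a_ka_l(\Hess u)_{kl}^2\ge0 .
\]
Where $|\nabla u|\le2$, the $a_k$ lie in $[5^{-3/2},2]$. Therefore
\begin{equation}\label{elliptic}
|\Hess u|^2+|\nabla X|^2\le C\Theta\quad\text{and}\quad|X|\le3\qquad\text{on }\{|\nabla u|\le2\}.
\end{equation}
Since $\Ric_V(X,X)\ge|X|^2-(1-\lambda)_+|X|^2$, formula (\ref{bochner}) gives
\[
\int\zeta\Theta+\int_D|X|^2\le N+\int_D\Big[\big(\zeta(1-\lambda)_++1-\zeta+|\Hess\zeta|\big)|X|^2+4|\nabla\zeta||X|\Big].
\]
The coefficients in the last integral are bounded and do not depend on $\eta$. By (\ref{hyp}), (\ref{cutoff}) and Step 1, its upper limit as $\eta\to0$ is at most $3\eps/2$. We fix $\eta$ so small that
\begin{equation}\label{W}
\int\zeta\Theta+\int_D|X|^2\le W .
\end{equation}

\emph{Step 3: proof of (\ref{key2}).} By (\ref{energy}) and (\ref{W}), we have $M+\tau N\le\|\nabla f\|^2/(2\tau)+\tau W/2$. This rearranges to
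\begin{equation}\label{MN}
2\tau M+\tau^2N\le\|\nabla f\|^2+2\tau^2\eps .
\end{equation}
We use $\zeta u$ as a competitor in $\cK_\tau(f)$. As $\zeta f=f$, we have $\|f-\zeta u\|^2\le\tau^2N$. The function $s\mapsto\min(s^2,s)$ is increasing, $2$-Lipschitz, and at most $2s^2/\sqrt{1+s^2}$. So $\cD(\zeta u)\le2M+2\int|\nabla\zeta|\le2M+\eps$. Together with (\ref{MN}), this proves (\ref{key2}).

\emph{Step 4: proof of (\ref{key1}).} We cannot apply Lemma~\ref{lem:dual} to $X$, because $\Theta$ does not control $|\nabla X|$ where $\nabla u$ is large. Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Put $a=\chi(|\nabla u|)$ and $Y=\zeta aX$. By (\ref{elliptic}),
\[
|\nabla a|\,|X|+a|\nabla X|\le C\sqrt\Theta .
\]
Using $\dv_\pi Y=\zeta a\dv_\pi X+\langle\nabla(\zeta a),X\rangle$, together with (\ref{cutoff}) and (\ref{W}), we obtain
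\[
\|Y\|^2+\|\dv_\pi Y\|^2+\|\nabla Y\|^2\le CW .
\]
On the support of $f$, we have $\dv_\pi(X-Y)=(1-a)\dv_\pi X-\langle\nabla a,X\rangle$. The $L^2$ norm of this function on that support is at most $C\sqrt W$. It vanishes unless $|\nabla u|\ge1$. In that case $|X|^2\ge1/2$, which by (\ref{W}) happens on a set of measure at most $2W$. Since $|f|\le1$, Cauchy--Schwarz gives
\[
\Big|\int f\dv_\pi(X-Y)\Big|\le CW .
\]
Now (\ref{energy}) and Lemma~\ref{lem:dual} yield
\[
M+\tau N\le C\sqrt{\cE(f)W}+CW\le\frac{C^2\cE(f)}{\tau}+\Big(\frac\tau4+C\Big)W .
\]
For $\tau\ge\tau_0:=\max(1,4C)$, the last term is at most $\tau W/2$. So (\ref{MN}) holds with $2C^2\cE(f)$ in place of $\|\nabla f\|^2$, and we conclude as in Step 3.
\end{proof}

\subsection{Sharpening Many Cuts at Once}
The number of pieces can be arbitrarily large, so we cannot pay $\eps$ for each of them. Random signs allow us to pay only once.

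\begin{lem}\label{lem:round}
There is a universal $C_0\ge1$ with the following property. For any disjoint measurable sets $S_1,\dots,S_n$, there are disjoint relatively compact sets $S_1',\dots,S_n'$ such that
\[
\sum_i\Per(S_i')\le C_0\eps,\qquad\sum_i\pi(S_i\sd S_i')\le C_0\Big(\sum_i\cE(S_i)+\eps\Big).
\]
\end{lem}

\begin{proof}
Let $E=\sum_i\cE(S_i)$. For $\sigma$ uniform in $\{-1,1\}^n$, put $f_\sigma=\sum_i\sigma_i1_{S_i}$. Then $|f_\sigma|\le1$ and $\EE_\sigma\cE(f_\sigma)=E$. By (\ref{key1}), there are $u_\sigma\in C_c^\infty$ with $|u_\sigma|\le1$ and
\[
\EE_\sigma\big[\|f_\sigma-u_\sigma\|^2+\tau\cD(u_\sigma)\big]\le b:=CE+4\tau^2\eps .
\]
Let $u_i=\EE_\sigma[\sigma_iu_\sigma]$. Since $1_{S_i}=\EE_\sigma[\sigma_if_\sigma]$, Bessel's inequality at each point gives
\[
\sum_iu_i^2\le1,\qquad\sum_i\|u_i-1_{S_i}\|^2\le b .
\]
For $t\in(3/4,7/8)$, the first inequality shows that the sets $S_i(t)=\{u_i>t\}$ are disjoint. So are the sets $Z_i=\{3/4<u_i<7/8\}$; let $Z$ be their union. We have $|u_i-1_{S_i}|\ge1/8$ on $Z_i$ and on $S_i\sd S_i(t)$. Hence
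\[
\pi(Z)\le64b,\qquad\sum_i\pi(S_i\sd S_i(t))\le64b .
\]
By the coarea formula, the disjointness of the $Z_i$, and Cauchy--Schwarz,
\begin{align*}
\int_{3/4}^{7/8}\sum_i\Per(S_i(t))\,dt&=\sum_i\int_{Z_i}|\nabla u_i|\le\EE_\sigma\int_Z|\nabla u_\sigma|\\
&\le\EE_\sigma\Big[\cD(u_\sigma)+\sqrt{\pi(Z)\cD(u_\sigma)}\Big]\le\frac{9b}{\sqrt\tau}.
\end{align*}
Fix a large universal $\tau$, and then a suitable $t$. We obtain a disjoint family whose total perimeter is at most $E/2+C_1\eps$, and which differs from the original family by total mass at most $C_1(E+\eps)$. Here $C_1$ is universal.

Now repeat the construction. By Lemma~\ref{lem:flux}, as long as $E\ge4C_1\eps$, each repetition multiplies the total flow by at most $3/4$ and moves mass at most $CE$. These masses are bounded by a geometric series. Once $E<4C_1\eps$, one more repetition moves mass at most $C\eps$ and gives total perimeter at most $3C_1\eps$.
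\end{proof}

\subsection{Decomposition}
Put $\gamma=1/(20C_0)$. We first construct sets in which no small subset can hold the chain for long.

\begin{lem}\label{lem:cores}
There are finitely many disjoint sets $A_1,\dots,A_n$ such that
\[
\pi\Big(\X\setminus\bigcup_kA_k\Big)+\sum_k\cE(A_k)\le C\eps ,
\]
and such that $\cE(S)\ge\gamma\pi(S)$ whenever $S\subset A_k$ and $\pi(S)\le\pi(A_k)/2$.
\end{lem}

\begin{proof}
Let $\alpha=1/(4C_0)$. Call $S$ a \emph{trap} if $\pi(S)>0$ and $\cE(S)\le\gamma\pi(S)$. Call a trap \emph{good} if some set $S'$ satisfies
\begin{equation}\label{good}
\Per(S')+\alpha\pi(S\sd S')<\alpha\pi(S)/10,
\end{equation}
and \emph{bad} otherwise.

\emph{Step 1: removing the bad traps.} For a finite disjoint family of bad traps of total mass $m$, Lemma~\ref{lem:round} gives
\[
\alpha m/10\le C_0\eps+\alpha C_0(\gamma m+\eps)\le\alpha m/20+2C_0\eps .
\]
So $m\le C\eps$. Take a maximal disjoint family of bad traps, which is necessarily countable, and a compact set $K$ with $\pi(K^c)\le\eps$. Let $B$ be the union of this family and $K^c$. Then $\pi(B)\le C\eps$, and every trap disjoint from $B$ is good.

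The masses of the traps disjoint from $B$ are bounded below by some $s_0>0$. Indeed, let $S$ be such a trap and let $S'$ satisfy (\ref{good}). The local Sobolev inequality near $K$ gives
\[
(0.9\,\pi(S))^{1-1/d}\le\pi(S'\cap K)^{1-1/d}\le C_K\big(\Per(S')+\pi(S')\big)\le2C_K\pi(S),
\]
for a constant $C_K$ independent of $S$. We use $s_0$ only to see that the next step terminates.

\emph{Step 2: extracting small traps first.} Let $\X_1=\X\setminus B$. If $\X_k$ contains no trap, stop. Otherwise, choose a trap $S_k\subset\X_k$ whose mass is at most $3/2$ times the infimum of the masses of traps in $\X_k$. For $A\subset\X_k$, define
\[
J_k(A)=Q(A,\X_k\setminus A)+\alpha\pi(A\sd S_k).
\]
By Lemma~\ref{lem:flux}, every measurable $S'\subset\X$ satisfies
\begin{equation}\label{compete}
J_k(S'\cap\X_k)\le\Per(S')+\alpha\pi(S'\sd S_k).
\end{equation}
As $S_k$ is good, we can choose $A_k\subset\X_k$ with
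\[
J_k(A_k)<\alpha\pi(S_k)/10\qquad\text{and}\qquad J_k(A_k)\le\inf J_k+2^{-k}\eps .
\]
Set $\X_{k+1}=\X_k\setminus A_k$. We have $0.9\,\pi(S_k)\le\pi(A_k)\le1.1\,\pi(S_k)$, so the process stops after finitely many steps, say $n$. A subset of $A_k$ of mass at most $\pi(A_k)/2\le0.55\,\pi(S_k)$ is too small to be a trap. This proves the last assertion of the lemma.

\emph{Step 3: the total flow.} Let $\Phi=\sum_kQ(A_k,\X_{k+1})$. By symmetry of $Q$,
\begin{equation}\label{total}
\sum_k\cE(A_k)+\cE(\X_{n+1})\le2\Phi+\pi(B).
\end{equation}
Apply Lemma~\ref{lem:round} to the $A_k$, and use the resulting sets $A_k'$ in (\ref{compete}). The near-minimality of $A_k$ and the triangle inequality give
\[
Q(A_k,\X_{k+1})\le\Per(A_k')+\alpha\pi(A_k\sd A_k')+2^{-k}\eps .
\]
Summing over $k$, we find that
\[
\Phi\le C_0\eps+\alpha C_0\big(2\Phi+\pi(B)+\eps\big)+\eps\le\Phi/2+C\eps .
\]
So the left side of (\ref{total}) is at most $C\eps$. Finally, $\X_{n+1}$ is not a trap, and therefore $\gamma\pi(\X_{n+1})\le\cE(\X_{n+1})\le C\eps$.
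\end{proof}

The flow out of a subset of $A_k$ might go outside $A_k$. The following trimming argument, of a kind standard for expander graphs, removes this possibility.

\begin{lem}\label{lem:trim}
Let $W_1,\dots,W_n$ be disjoint, with $\sum_k[\pi(W_k\sd A_k)+\Per(W_k)]\le\eps'$ for some $\eps'\ge\eps$. Let $\beta$ be either $Q(\cdot,\cdot)$ or $\Per(\cdot,\cdot)$; in the second case all sets are taken to have finite perimeter. Then there are sets $W_k'\subset W_k$ such that
\[
\sum_k\big[\pi(W_k\setminus W_k')+\beta(W_k',W_k\setminus W_k')\big]\le C\eps'
\]
and
\begin{equation}\label{expand}
\beta(S,W_k'\setminus S)\ge\frac\gamma6\min\big(\pi(S),\pi(W_k'\setminus S)\big)\qquad\text{for all }S\subset W_k'.
\end{equation}
\end{lem}

\begin{proof}
Choose $R_k\subset W_k$ maximal under inclusion, modulo null sets, subject to
\[
\pi(R_k)\le\tfrac34\pi(W_k),\qquad\beta(R_k,W_k\setminus R_k)\le\tfrac\gamma6\pi(R_k).
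\]
Such a set exists, because the empty set qualifies and both conditions pass to increasing limits, by lower semicontinuity.

Lemma~\ref{lem:cores}, applied to the smaller of $A_k\cap R_k$ and $A_k\setminus R_k$, gives
\[
\gamma\min\big(\pi(A_k\cap R_k),\pi(A_k\setminus R_k)\big)\le Q(A_k\cap R_k,A_k\setminus R_k)+\cE(A_k).
\]
Replacing $A_k$ by $W_k$ changes the minimum and the $Q$ term by at most $\pi(W_k\sd A_k)$ each. The new minimum is at least $\pi(R_k)/3$. For either choice of $\beta$, we have $Q(R_k,W_k\setminus R_k)\le\beta(R_k,W_k\setminus R_k)+\Per(W_k)$, by Lemma~\ref{lem:flux}. Summing over $k$ gives
\[
\frac\gamma3\sum_k\pi(R_k)\le\frac\gamma6\sum_k\pi(R_k)+C\eps',
\]
so $\sum_k\pi(R_k)\le C\eps'$.

Let $W_k'=W_k\setminus R_k$ if $\pi(R_k)\le\pi(W_k)/2$, and let $W_k'=\emptyset$ otherwise. The first assertion follows. If (\ref{expand}) failed, it would fail for some $S$ with $0<\pi(S)\le\pi(W_k')/2$. By additivity of $\beta$, the set $R_k\cup S$ would then satisfy both conditions above, contradicting maximality.
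\end{proof}

We can now prove the geometric theorem. We state it for general $\kappa$.

\begin{thm}\label{thm:decomp}
Let $(\X,\pi)$ be tame, and suppose that (\ref{hyp}) holds with $\kappa>0$ and $0<\eps\le1/2$. Then there are finitely many disjoint relatively compact sets $\Omega_i$ of positive measure, with conditional laws $\pi_i=\pi(\,\cdot\mid\Omega_i)$, such that the following hold.
\begin{enumerate}[(a)]
\item The uncovered mass and the total perimeter satisfy
\[
\pi\Big(\X\setminus\bigcup_i\Omega_i\Big)+\frac1{\sqrt\kappa}\sum_i\Per(\Omega_i)\le C\eps .
\]
\item For every $i$, every locally Lipschitz $f$, and every median $m_i$ of $f$ under $\pi_i$,
\[
\int|f-m_i|\,d\pi_i\le\frac C{\sqrt\kappa}\int|\nabla f|\,d\pi_i,\qquad\Var_{\pi_i}f\le\frac C\kappa\int|\nabla f|^2\,d\pi_i .
\]
\item For every locally Lipschitz $f$ with $|f|\le1$, and every $\delta\in(0,1)$,
\[
\sum_i\pi(\Omega_i)\Var_{\pi_i}f\le\frac{1+\delta}\kappa\int|\nabla f|^2\,d\pi+\frac{C\eps}{\delta^2}.
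\]
\end{enumerate}
The constant $C$ is universal.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:round} to the sets $A_k$. Then apply Lemma~\ref{lem:trim} to the resulting sets, with $\beta=\Per(\cdot,\cdot)$ and $\eps'=C\eps$. Call the trimmed sets $\Omega_i$, ignoring those that are null. This gives (a).

Let $S_t=\{f>t\}$. Up to a set of zero area, the interface between $\Omega_i\cap S_t$ and $\Omega_i\setminus S_t$ consists of the points of the reduced boundary of $S_t$ at which $\Omega_i$ has density $1$. So the coarea formula and (\ref{expand}) give
\[
\int_{\Omega_i}|\nabla f|\ge\frac\gamma6\int_\RR\min\big(\pi(\Omega_i\cap S_t),\pi(\Omega_i\setminus S_t)\big)\,dt=\frac\gamma6\int_{\Omega_i}|f-m_i| .
\]
Applying this inequality to $(f-m_i)|f-m_i|$ yields
\begin{equation}\label{cheeger}
\int(f-m_i)^2\,d\pi_i\le C\int|f-m_i|\,|\nabla f|\,d\pi_i .
\end{equation}
Cauchy--Schwarz completes the proof of (b).

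Write $\cV(f)$ for the left side of (c), and let $u$ be smooth with $|u|\le1$. We apply (\ref{cheeger}) to $u$, using Young's inequality where $|\nabla u|\le1$ and the bound $|u-m_i|\le2$ elsewhere. This gives $\cV(u)\le C\cD(u)$. Since $\sqrt\cV$ is a seminorm dominated by $\|\cdot\|$,
\[
\cV(f)\le\Big(\|f-u\|+\sqrt{C\cD(u)}\Big)^2\le\Big(1+\frac C\tau\Big)\big(\|f-u\|^2+\tau\cD(u)\big).
\]
Take the infimum over $u$ and apply (\ref{key2}) with $\tau=\max(\tau_0,C/\delta)$.
\end{proof}

\begin{rem}
The Gaussian shows that the coefficient $1/\kappa$ in (c) is sharp. General expander decompositions pay a cut cost at least comparable to the expansion they guarantee. Here the expansion stays of order $\sqrt\kappa$, while the cost tends to $0$ with $\eps$. This separation lets the chain equilibrate long before it leaves its piece.
\end{rem}

\section{Concentration Inequalities}\label{sec:conc}

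We use three known results.
\begin{enumerate}[(i)]
\item \cite{LS88} If a reversible chain has flow at least $\phi$ times the stationary mass out of every set of mass at most $1/2$, then its spectral gap is at least $\phi^2/8$.
\item \cite[Theorem 3.3]{Pau15} Let $(x_j)$ be a stationary reversible chain with spectral gap at least $s\in(0,1]$. If $g$ has mean $0$ and variance $v$, and $|g|\le R$, then
\[
\PP\Big(\Big|\frac1T\sum_{j=1}^Tg(x_j)\Big|\ge r\Big)\le2\exp\Big(-\frac{csTr^2}{v+Rr}\Big).
\]
\item \cite[\S3.1]{Led01} Under a measure with Poincar\'e constant $C_P$, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-ct/\sqrt{C_P}}$.
\end{enumerate}

Given $f$, put $I(q)=\int f\,d\pi_i$ for $q\in\Omega_i$, and $I(q)=0$ outside the pieces.

\begin{thm}\label{thm:conc}
Under the hypotheses of Theorem~\ref{thm:decomp}, let $(q_j)$ be HMC started from a law $\nu$ with $d\nu/d\pi\le w$. For all $T\ge1$ and $r>0$, the following hold, with the sets $\Omega_i$ constructed above.
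\begin{enumerate}[(a)]
\item If $f$ is measurable and $|f|\le1$, then
\[
\PP_\nu\big(|\widehat I-I(q_0)|\ge r\big)\le Cw\big(e^{-cTr^2}+T\eps\big).
\]
\item If $f$ is $1$-Lipschitz and $\eps\le\delta\le1/2$, then
\[
\PP_\nu\Big(|\widehat I-I(q_0)|\ge\frac r{\sqrt\kappa}\Big)\le Cw\Big(\exp\Big(-\frac{cTr^2}{1+r\log(1/\delta)}\Big)+T\delta\Big).
\]
\item In total variation,
\[
\Big\|\nu P^T-\sum_i\nu(\Omega_i)\pi_i\Big\|_{\mathrm{TV}}\le\sqrt w\,e^{-cT}+CwT\eps .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:trim} to the $\Omega_i$, this time with $\beta=Q$. We obtain sets $G_i\subset\Omega_i$ that satisfy (\ref{expand}), with $\sum_i\pi(\Omega_i\setminus G_i)\le C\eps$. Also $\sum_i\cE(G_i)\le C\eps$, since $\cE(G_i)\le\Per(\Omega_i)+\pi(\Omega_i\setminus G_i)$.

Define a chain $(\tilde q_j)$ on $G_i$ by running HMC and rejecting every move that ends outside $G_i$. It is reversible with respect to $\tilde\pi_i=\pi(\,\cdot\mid G_i)$, and by (i) its spectral gap is at least $c$. Start HMC from $\pi$, let $\tilde q_0=q_0$, and use the same moves in both chains until the first rejection. By stationarity, the probability that $q_0\notin\bigcup_iG_i$, or that the chains separate by time $T$, is at most
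\begin{equation}\label{couple}
\pi\Big(\X\setminus\bigcup_iG_i\Big)+T\sum_i\cE(G_i)\le CT\eps .
\end{equation}
Starting from $\nu$ multiplies the probability of any event by at most $w$. So for (a) and (b) we may take $\nu=\pi$.

For (b), we may assume that $T\delta\le1$. Let $g_i$ be $f-\int f\,d\pi_i$ truncated at $\pm R$, where $R=C\log(1/\delta)$. If this $C$ is large enough, Theorem~\ref{thm:decomp}(b) and (iii) give
\[
\pi_i\Big(g_i\ne f-\int f\,d\pi_i\Big)\le\delta,\qquad\Big|\int g_i\,d\pi_i\Big|\le\delta,\qquad\int g_i^2\,d\pi_i\le C .
\]
The truncation affects one of $q_1,\dots,q_T$ with probability at most $T\delta$. The pieces with $\pi_i(G_i^c)>1/(2T)$ have total mass at most $CT\eps$, and we discard them. On each remaining piece, Cauchy--Schwarz gives
\[
\int g_i^2\,d\tilde\pi_i\le C,\qquad\Big|\int g_i\,d\tilde\pi_i\Big|\le2\delta+\frac C{\sqrt T}\le\frac{C_2}{\sqrt T},
\]
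with $C_2$ universal. Given $q_0\in G_i$, the chain $(\tilde q_j)$ is stationary. For $r\ge2C_2/\sqrt T$, we apply (ii) to the centered version of $g_i$ with deviation $r/2$. Adding (\ref{couple}) and the discarded probabilities proves (b). For smaller $r$, the claimed bound exceeds $1$ if $C$ is large. The same proof gives (a), with $R=2$, $\delta=\eps$ and no truncation.

For (c), the kernel of the restricted chain is a compression of $P$ plus multiplication by a nonnegative function. It is therefore a nonnegative operator, and it contracts mean-zero functions on each $G_i$ by a factor $e^{-c}$ in $L^2$. Since $\|d\nu/d\pi\|^2\le w$, after $T$ steps it carries the restriction of $\nu$ to $\bigcup_iG_i$ to within $\sqrt w\,e^{-cT}$ of $\sum_i\nu(G_i)\tilde\pi_i$. This last measure is within $Cw\sum_i\pi(\Omega_i\setminus G_i)$ of $\sum_i\nu(\Omega_i)\pi_i$. Now apply (\ref{couple}).
\end{proof}

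Very little global information is needed to pass from the mean of a piece to the mean of $\pi$.

\begin{cor}\label{cor:one}
Suppose in addition that, for some $\phi\in(0,1]$,
\[
\Per(S)\ge\sqrt\kappa\,\big(\phi\,\pi(S)-\eps\big)\qquad\text{whenever }\pi(S)\le1/2 .
\]
If $\eps\le c\phi$, then one piece has mass at least $1-C\eps/\phi$. Moreover, Theorem~\ref{thm:conc}(a) and (c) hold with $I$ in place of $I(q_0)$, with $\pi$ in place of $\sum_i\nu(\Omega_i)\pi_i$, and with $\eps/\phi$ in place of $\eps$.
\end{cor}

\begin{proof}
Any union of pieces has perimeter at most $C\eps$, and so does its complement. Hence one of the two has mass at most $C\eps/\phi<1/4$. If every piece had mass below $1/2$, some union would have mass in $[1/4,1/2]$, which is impossible. So one piece, say $\Omega_1$, has mass at least $1/2$, and hence at least $1-C\eps/\phi$. Then $\|\pi_1-\pi\|_{\mathrm{TV}}\le C\eps/\phi$ and $\nu(\Omega_1^c)\le Cw\eps/\phi$, which gives (c). In (a) we may assume that $T\eps/\phi\le1$. The change of center is then at most $C/T$, and it is absorbed in the constants.
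\end{proof}

\section{Examples}\label{sec:ex}

We first test the hypothesis and the conclusion. We then return to the three settings considered in \cite{HRS14}.

\subsection{Sharpness}\label{sec:sharp}

\begin{ex}[Several pieces are needed]
The equal mixture of $\mcN(a,1)$ and $\mcN(-a,1)$ has $V''(q)=1-a^2/\cosh^2(aq)$. It satisfies (\ref{hyp}) with $\kappa=1$ and $\eps=Cae^{-a^2/2}$. For large $a$, no piece carrying most of both modes can satisfy Theorem~\ref{thm:decomp}(b).
\end{ex}

\begin{ex}[The order $\eps$ is optimal]
Let $V$ be even on $\RR$, with $V'(q)$ equal to $q$ on $[0,a]$, to $0$ on $[a,2a]$, and to $q-2a$ beyond, slightly smoothed at the junctions. Take $\kappa=1$ and $a$ large. The left side of (\ref{hyp}) and the mass of the plateau $[a,2a]$ are both of order $ae^{-a^2/2}$. A set of finite perimeter satisfying Theorem~\ref{thm:decomp}(b) is an interval, and it covers a length at most $C$ of the plateau. If it meets the plateau, it has an endpoint there, so its perimeter is at least $c$ times the plateau mass that it covers. Thus the left side of Theorem~\ref{thm:decomp}(a) is at least $cae^{-a^2/2}$.
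\end{ex}

\begin{ex}[Unvisited curvature matters]
On the $2$-sphere, with colatitude $s$ and longitude $\vartheta$, consider the metric $ds^2+\omega(s)^2d\vartheta^2$. Take $\omega(s)=k\sin s$ outside two polar caps of radius $a$, and $\omega(s)=\sin s$ near the poles, with $\sin s\le\omega(s)\le k\sin s$ throughout. Let $\pi$ be normalized area. The curvature equals $1$ outside the caps. For fixed $k$ and $T$, the probability that the entire stationary HMC path meets a cap within $T$ steps tends to $0$ with $a$, by the estimate in the proof of Lemma~\ref{lem:flux}.

Nevertheless, the conclusion of Theorem~\ref{thm:decomp} fails for small $\eps$. Any set can be bisected by a region between two meridians, and such a region has perimeter at most $C/k$. A piece satisfying (b) with $\kappa=1$ therefore has mass at most $C/k$, which is below $1/2$ for a large fixed $k$. The metric is $k$-bi-Lipschitz to the round one, so $\sum_i\Per(\Omega_i)\ge c_k\sum_i\pi(\Omega_i)$, where $c_k>0$ does not depend on $a$. The left side of (a) thus stays bounded away from $0$. Hence (\ref{hyp}) cannot be replaced by a bound on the probability of meeting low curvature.
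\end{ex}

\begin{ex}[Averaging over planes is not enough]
Let $\X=\RR^d$ with $d\ge7$, and suppose that $|\nabla V|^2$ and $|\Hess V|$ are integrable. For orthonormal $u,v$, the sectional curvature of the Jacobi metric at $(q,p)$ is \cite{Pin75,HRS14}
\[
\Sec=\frac{\Hess V(u,u)+\Hess V(v,v)}{|p|^4}+\frac{3\langle\nabla V,u\rangle^2+3\langle\nabla V,v\rangle^2-|\nabla V|^2}{|p|^6}.
\]
Average over $(q,p)\sim\mu$ and a uniform frame $(u,v)$. We have $\int\Delta V=\int|\nabla V|^2$, as well as $\EE|p|^{-4}=1/((d-2)(d-4))$ and $\EE|p|^{-6}=\EE|p|^{-4}/(d-6)$. Therefore
\[
\EE\Sec=\frac{\int|\nabla V|^2\,d\pi}{d(d-2)(d-4)} .
\]
This is positive for every such target, however slowly HMC mixes.
\end{ex}

\subsection{The Jacobi Metric and the Gaussian Distribution}
Let $V$ be smooth on $\RR^d$, and let $h$ be a regular value with $\{V\le h\}$ compact and nonempty. Write $k=2(h-V)$. The Jacobi metric on $\X_h=\{V<h\}$ is $g_h=k\,|dq|^2$; let $\pi_h$ be its normalized volume. HMC for $(\X_h,\pi_h)$ is a geodesic random walk. Its paths are the Hamiltonian trajectories of energy $h$, up to parametrization, and it is the fixed-energy model behind the analysis of \cite{HRS14}.

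This pair is tame for $d\ge5$. A cutoff that varies on $\{s\le k\le2s\}$ has $|\nabla\zeta|^2+|\Hess\zeta|=O(s^{-3})$ in the metric $g_h$, and that region has volume $O(s^{d/2+1})$. The formula for a conformal change gives, with Euclidean derivatives on the right,
\[
\Ric_{g_h}=(d-2)\Big(\frac{\Hess V}k+\frac{3\,dV\otimes dV}{k^2}\Big)+\Big(\frac{\Delta V}k-\frac{(d-4)|\nabla V|^2}{k^2}\Big)|dq|^2 .
\]
Near the boundary, $\lambda\sim-(d-4)|\nabla V|^2/k^3$. So the curvature is always unbounded below, and its negative part belongs to $L^p(\pi_h)$ exactly when $p<(d+2)/6$. This range contains $p=1$, but no $p\ge d/2$. The classical integral curvature theory thus never applies to these metrics, while Theorems~\ref{thm:decomp} and~\ref{thm:conc} can.

For example, take $V=|q|^2/2$ and $h=d$. Under $\pi_h$, the variable $b=|q|^2/(2d)$ has the Beta$(d/2,d/2+1)$ law, and
\[
d\cdot\lambda=\frac{1-1/d}{2(1-b)^2}-\frac{(1-4/d)\,b}{4(1-b)^3}.
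\]
For large $d$, this is close to $1$ when $b$ is close to $1/2$. Fixed deviations of $b$ have exponentially small probability, and $\EE(1-b)^{-6}$ stays bounded. By Cauchy--Schwarz, (\ref{hyp}) holds for large $d$ with $\kappa=1/(2d)$ and $\eps=Ce^{-cd}$.

\subsection{Multivariate $t$ Distribution}
For the standard $t$ distribution on $\RR^d$ with $m\ge2d$ degrees of freedom,
\[
\lambda(q)=\frac{(m+d)(m-|q|^2)}{(m+|q|^2)^2}.
\]
This is at least $-3/2$ everywhere, and at least $4/49$ on the ball $\{|q|^2\le3m/4\}$. The variable $|q|^2/m$ is a ratio of independent $\chi^2_d$ and $\chi^2_m$ variables, so the complement of the ball has mass at most $Ce^{-cm}$. Thus (\ref{hyp}) holds with $\kappa=4/49$ and $\eps=Ce^{-cm}$. The restriction of $\pi$ to the ball is strongly log-concave, so for large $m$ Corollary~\ref{cor:one} applies with a universal $\phi$. The tails of $\pi$ are polynomial, so an additive term such as $T\delta$ cannot be omitted from Theorem~\ref{thm:conc}(b).

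\subsection{Bayesian Image Registration}\label{sec:bayes}
Estimating (\ref{hyp}) from the chain under study would be circular. In a well-specified Bayesian model this is unnecessary. A data set $y$ together with a posterior draw $q$ has the same law as a prior draw $q$ together with data simulated from it. If $\eps_y$ is the left side of (\ref{hyp}) for the posterior $e^{-V_y}$, then
\[
\EE\,\eps_y=\EE_{q\sim\text{prior}}\,\EE_{y\mid q}\Big(1-\frac{\lambda_{\min}(\Hess V_y(q))}{\kappa}\Big)_+ .
\]
The right side involves only independent simulations, with the Hessian evaluated at the true parameter.

It can also be bounded analytically. Suppose that $q\sim\mcN(0,\Lambda^{-1})$ in $\RR^d$, and that we observe finitely many values $y_j=F_j(q)+\sigma z_j$, with $F_j$ smooth and $z_j$ independent standard Gaussians. Define
\[
a(q)=\lambda_{\min}\Big(\Lambda+\frac1{\sigma^2}\sum_j\nabla F_j\nabla F_j\tp\Big),\qquad
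v(q)=\frac1{\sigma^2}\lambda_{\max}\Big(\sum_j(\Hess F_j)^2\Big).
\]
The first matrix is the Gauss--Newton matrix, which \cite{HRS14} uses in place of the Hessian. The next bound accounts for the omitted term.

\begin{prop}
For every $\kappa>0$,
\[
\EE\,\eps_y\le2\,\PP_{\mathrm{prior}}(a<2\kappa)+\EE_{\mathrm{prior}}\Big[\frac{d\,v}{\kappa^2}\,e^{-\kappa^2/(2v)}\Big].
\]
\end{prop}

\begin{proof}
At the true parameter, $\Hess V_y$ is the Gauss--Newton matrix minus $\sigma^{-1}\sum_jz_j\Hess F_j$. Let $Z$ be the largest eigenvalue of this last matrix. Then $\lambda\ge a-Z$, and since $a\ge0$,
\[
(1-\lambda/\kappa)_+\le2\cdot1_{\{a<2\kappa\}}+(Z/\kappa-1)_+ .
\]
The tail bound for Gaussian matrix series \cite[Theorem 4.1]{Tro12} states that $\PP(Z\ge t\mid q)\le d\,e^{-t^2/(2v)}$. Integrate this over $t\ge\kappa$.
\end{proof}

In registration, $F_j(q)=M(x_j+B_jq)$. Here $M$ is a smooth moving image whose Hessian has operator norm at most $b$, and $B_j$ evaluates the spline deformation at the voxel $x_j$. The spline weights are nonnegative and sum to $1$. If each basis function is supported on at most $n$ voxels, then $B_j$ has operator norm at most $1$ and $\sum_jB_j\tp B_j\preceq nI_d$. Hence $v\le b^2n/\sigma^2$. For any $\alpha>0$, taking $\kappa=\alpha n/\sigma^2$ and $s=\alpha^2n/(b^2\sigma^2)$ gives
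\[
\EE\,\eps_y\le2\,\PP_{\mathrm{prior}}\big(a<2\alpha n/\sigma^2\big)+\frac ds\,e^{-s/2}.
\]
The first term measures whether the image has enough texture. For fixed $\alpha$, $b$ and $\sigma$, the second is small once $n$ is a large multiple of $\log d$. When both are small, Theorem~\ref{thm:conc} applies with small $\eps$ to most data sets. It requires no uniform control of the Hessian on any region, and it allows any number of competing alignments.

\section{Conclusions and Open Problems}

An $L^1$ bound on the failure of positive curvature gives a decomposition of the target into well-connected pieces, and it gives dimension-free error bounds for HMC within each piece. Our bounds concern the exact flow from a warm start, over runs shorter than about $1/\eps$. The hypothesis does not determine the number of pieces or their weights. We leave the following questions open.

\begin{itemize}
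\item Can the pieces be chosen to satisfy a logarithmic Sobolev inequality with a universal constant, at the same cost $O(\eps)$?
\item Does Theorem~\ref{thm:conc} hold for Metropolized leapfrog integration, if the upper bounds on the derivatives of $V$ also hold only in an integral sense?
\item Is there an analogue of Theorem~\ref{thm:decomp} for reversible chains on graphs whose coarse Ricci curvature is positive up to a small $L^1$ error?
\end{itemize}

\end{document}
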